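# Undecidability of continuous ambush games with polygonal source and sink

Claude

*Autonomous unpublished manuscript*

***Abstract*—A traveler picks a path from a source to a sink in the plane, and an adversary picks a disk of radius $R$, hoping to meet it. For a source and a sink on the outer boundary, Boidot, Marzuoli and Feron express the value of this game as the reciprocal of a minimal cut, and they suggest that the formula extends to other placements. We ask whether the environments that satisfy it can be recognized. When the source and the sink may be non-convex connected polygonal sets, they cannot. There is a fixed environment with rational vertices for which no algorithm decides whether the formula survives the addition of one parallelogram obstacle. In the same environment the traveler has optimal strategies, but none is computable. The reward is uniform and there is a single ambush. The results concern exact optimality, not approximation.**

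## I. Introduction

An agent, BLUE, must travel from a source $s$ to a sink $t$ among polygonal obstacles. An opponent, RED, selects one ambush point and wins if BLUE comes within distance $R$ of it. Both players may randomize. Games of this kind were studied on rectangles by Ruckle [2].

Boidot, Marzuoli and Feron [1] treat polygonal environments whose source and sink are edges of the outer boundary. Using continuous flows [3], they obtain the value $1/l$, where $l$ is the number of ambushes in a minimal cut. BLUE achieves it by choosing uniformly among $l$ well separated paths. After their Theorem III.2, they propose that the result extends to sources and sinks off the boundary. Example II.1 below shows that the formula can then fail, which raises two questions:

- Can one tell, from the map, whether the value is $1/l$?
- When it is, can BLUE compute a policy that achieves it?

Earlier work would suggest positive answers. For two terminals in a planar network subject to disk failures, the minimal cut and the largest family of separated paths can be found in polynomial time, and their sizes differ by at most one [6]; see also [4], [5]. Those results concern integer problems. The mixed problem is closer to hiding games, where one player picks a point and the other a disk. These are difficult to solve in closed form [7], [8], and games with semialgebraic payoffs can have transcendental values [9]. We know of no published undecidability result for ambush or hiding games.

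We answer both questions negatively for non-convex polygonal sources and sinks. First, Diophantine equations are written as linear inequalities between sequences, using a shift and a doubling of the index. Second, a sequence is stored as the probabilities of crossing a narrow doorway at distances proportional to $1,\frac12,\frac14,\dots$ from its side. Third, the inequalities are enforced by the disks available to RED. Doubling comes from a doorway tangent to a disk, where displacements are squared.

Several ideas are borrowed. The encoding of polynomials by digit recurrences follows the undecidability proofs for regular sequences [10], [11]. Chains of disks serve as wires in covering reductions [12], and small displacements carry real numbers in packing reductions [13]. Our crossing is a one-sided version of the one in [14].

Section II describes the game and states the theorem. Section III introduces the inequalities, Section IV builds the environment, and Section V analyzes the optimal policies. Section VI concludes. Two constructions are detailed in the Appendix.

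## II. Ambush Games in Walled Environments

### *A. Game description*

An environment $\Gamma$ consists of a square $\Omega$, finitely many disjoint polygonal obstacles, and two disjoint closed polygonal sets $s,t$ in the free space. The free space is $\Omega$ minus the interiors of the obstacles. A *path* is a continuous curve in the free space from $s$ to $t$. Its *departure point* is its last point in $s$. A *zone* is a closed disk of radius $R$ centered in $\Omega$. As in [1], obstacles do not limit RED.

**Definition II.1.** *(Value and cut)* A *route* is a Borel probability distribution on paths. Its *outcome* is the supremum, over zones, of the probability that the path meets the zone. The *value* $\mathcal V(\Gamma)$ is the infimum of the outcomes, and a route that attains it is *optimal*. We denote by $l(\Gamma)$ the least number of zones that together meet every path.

Clearly $\mathcal V\ge 1/l$.

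**Definition II.2.** *(Computable route)* A route is *computable* if an algorithm approximates, to any requested precision, the expectation at the departure point of any given continuous piecewise linear function with rational data.

### *B. Walls and doorways*

A *doorway* is a closed parallelogram with a distinguished side, its *gate*. The two sides adjacent to the gate are *lateral*.

Any finite family of disjoint rational doorways can be completed to a closed wall. Cross each doorway from one lateral side to the other, with the gate on the left. Join these crossings one after another by disjoint rational polygonal arcs, and close the curve counterclockwise. Thicken each joining arc into a thin obstacle whose ends are the two lateral sides it connects.

Let $s$ be the simple polygon inside the wall, and let $t$ be the closed region outside it in a large square $\Omega$. We call this a *walled environment*. Both $s$ and $t$ are connected, and every departure point lies on a gate.

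**Example II.1.** Place three tiny doorways at the vertices of an equilateral triangle of side $1.9R$. A zone can contain any two of them but cannot meet all three. Hence $l=2$ and $\mathcal V=2/3$.

**Theorem II.1.** *Let $R=1$. There are an integer $N$, a walled environment $\Gamma_0$ with rational vertices, and a computable sequence of rational parallelograms $O_1,O_2,\dots$ with the following properties, where $\Gamma_n$ denotes $\Gamma_0$ with the additional obstacle $O_n$.*

1. *$l(\Gamma_n)=N$ for all $n\ge0$.*
2. *No algorithm decides, given $n$, whether $\mathcal V(\Gamma_n)=1/N$.*
3. *$\mathcal V(\Gamma_0)=1/N$, and BLUE has an optimal route in $\Gamma_0$. No optimal route is computable, and none has only finitely many departure points.*

The proof is completed in Section V-C.

## III. Inequalities Between Sequences

### *A. Mathematical formulation*

All sequences are nonnegative, summable, and indexed by $\mathbb N=\{0,1,\dots\}$. Indices are called *levels*, and $\delta_n$ is the unit mass at level $n$. Write
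$$X[n]=\sum_{i\ge n}X(i),\qquad |X|=X[0],\qquad \langle X\rangle=\sum_n nX(n).$$
A *profile* is a sequence with $\langle X\rangle<\infty$. We write $X\preceq Y$ if $X[n]\le Y[n]$ for all $n$.

Given an integer $h\ge1$, the operator $S$ moves mass from level $n$ to $n+1$, and $D$ moves it from $n$ to $2n+h$. Both preserve $\preceq$.

**Definition III.1.** *(System)* A *system* is a finite list of inequalities
$$\sum_i\Phi_iX_i\preceq\sum_j\Psi_jY_j,\qquad \Phi_i\in\{I,S,D\},\quad \Psi_j\in\{I,S\},$$
with nonempty sides, in which terms may repeat. An equation stands for two inequalities. Two variables $E,E'$ are distinguished. An *$h$-solution* assigns profiles to the variables so that the inequalities hold, $E$ is a positive multiple of $\delta_0$, and $E'$ is a multiple of $\delta_h$.

The incidence graph has one edge for each term, joining its variable to its inequality. The system is *planar* if this graph has a plane drawing in which the left terms are consecutive around each inequality.

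Fix disjoint recursively enumerable sets $A_0,A_1\subset\mathbb N$ that no recursive set separates [16]. Put $\nu_n=(2^n-1)h$.

**Proposition III.1.** *There is a planar system, with variables $\Xi_0,\Xi_1$ among others, such that for every $h\ge1$:*

*(a) in every $h$-solution, $\Xi_0(\nu_n)+\Xi_1(\nu_n)>0$ for all $n$, and $\Xi_j(\nu_n)=0$ for $n\in A_j$;*

*(b) some $h$-solution has $\Xi_1(\nu_n)=0$ for all $n\notin A_0$.*

The proof is in Appendix VII-A.

### *B. The circuit*

For each variable $X$ of this system, add two private variables $W_X,E_X$ and the *guard* equation
$$W_X+X=E_X+SW_X.\tag{1}$$
Every profile $X$ satisfies (1) with $E_X=|X|\delta_0$ and the summable sequence $W_X(n)=X[n+1]$. The guard is a copy of $K_{2,3}$ with two doubled edges, attached only at $X$, so the system stays planar. Guards will force BLUE to stay near integer levels.

**Definition III.2.** *(Circuit)* A *circuit* is a plane directed graph with nodes of the types below. A labeling of its arcs by sequences is *admissible* if it meets the condition at every node.

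| Node | In | Out | Condition |
|---|---|---|---|
| fork | $X$ | $Y,Y'$ | $X\preceq Y,\ X\preceq Y'$ |
| join | $X,X'$ | $Y$ | $X\preceq Y,\ X'\preceq Y$ |
| merge | $X,X'$ | $Y$ | $X+X'\preceq Y$ |
| split | $X$ | $Y,Y'$ | $X\preceq Y+Y'$ |
| $S$ | $X$ | $Y$ | $SX\preceq Y$ |
| $S^{-1}$ | $X$ | $Y$ | $X\preceq SY$ |
| $D$ | $X$ | $Y$ | $DX\preceq Y$ |
| feed | none | $Y$ | none |

We turn the guarded system into a circuit. Replace each variable by a directed cycle, its *ring*. The ring has a fork for each occurrence of the variable on a left side and a join for each occurrence on a right side, in the cyclic order of the drawing.

Replace each inequality by a tree of merges followed by a tree of splits. Insert a node $S$ or $D$ on the arc of a left term that has this operator, and a node $S^{-1}$ on the arc of a shifted right term. Finally, add a single feed, whose arc enters the ring of $E$ through an extra join.

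An $h$-solution gives an admissible labeling. Each ring carries its variable, the trees carry partial sums of terms, the arc between two trees carries the left side, and the feed carries $E$.

## IV. Construction of the Environment

We work with $R^2=50$. The rational similarity $(x,y)\mapsto\frac1{10}(x-y,x+y)$ converts the result to $R=1$.

### *A. Cells*

**Definition IV.1.** *(Cell and layout)* A *cell* is a circle of radius $R$ with marked points on it: one *post* $p$, and some *anchors*, each of which the cell either *owns* or *reads*. If $c$ is its center and $g$ is a marked point, write $\rho_g=g-c$.

A *layout* represents each arc of the circuit by a chain of anchors. Two consecutive anchors lie on a cell that reads the first and owns the second. Nodes are represented as follows.

- A fork has two cells. Both read the last incoming anchor, and each owns the first anchor of one outgoing arc.
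- A join has two cells with a common post. Both own the first outgoing anchor, and each reads the last anchor of one incoming arc.
- Any other node has one cell, which reads the last incoming anchors and owns the first outgoing anchors.

Thus every anchor is owned by the cell or cells of exactly one post. Each cell has a multiplier $\lambda$ and a level map $\varphi$:

| Cell | $S$ | $S^{-1}$ | $D$ | other |
|---|---|---|---|---|
| $\lambda$ | $1/2$ | $2$ | $0$ | $1$ |
| $\varphi(n)$ | $n+1$ | $n-1$ | $2n+h$ | $n$ |

Give every anchor $g$ the label $X_g$ of its arc. For an admissible labeling, every cell satisfies
$$\sum_{b\text{ read}}X_b[n]\le\sum_{a\text{ owned}}X_a[\varphi(n)]\qquad(n\ge0).\tag{2}$$

**Proposition IV.1.** *The circuit has a layout with integer coordinates, a rational vector $v$ for each cell, and linearly independent rational vectors $d_g,e_g$ for each post or anchor $g$, with the following properties.*

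*(L1) Each post is more than $2R$ from all other posts and from all anchors outside its own cells. The two anchors read at a join are more than $2R$ apart. Some integer point $q$ is at distance exactly $2R$ from the post of the feed, and more than $2R+2$ from all anchors and all other posts.*

*(L2) If a cell with post $p$ owns $a$ and reads $b$, then the origin is interior to the triangle $\rho_p\rho_a\rho_b$.*

*(L3) In each cell, with $a$ owned and $b$ read,*
$$\begin{gathered}\rho_p\cdot v=0,\qquad \rho_p\cdot d_p<0<\rho_p\cdot e_p,\\ \rho_a\cdot d_a=\rho_a\cdot v<0,\qquad \rho_a\cdot e_a\ge0,\\ \rho_b\cdot v>0,\qquad\rho_b\cdot d_b=\lambda\,\rho_b\cdot v,\qquad \rho_b\cdot e_b\ge0.\end{gathered}$$
*If $\lambda=0$, then also $|d_b|^2=2\rho_b\cdot v$ and $d_b\cdot e_b=0$.*

Coordinates are given in Appendix VII-B. From now on, all constants, including those in $O(\cdot)$, depend only on this layout and these vectors.

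### *B. Doorways*

The remaining parameters are chosen in the following order.

1. Take $h$ large and put $\sigma=\frac98\,2^{-h}$. We will need only finitely many conditions of the form $C\sigma<1$, with $C$ a constant.
2. Take the solution of Proposition III.1(b) and its admissible labeling. Scale it so that $\sum_g|X_g|\le1$, the sum being over all anchors. Let $m=|E|>0$.
3. Take an integer $J\ge\max(2,1/m)$. Choose $J$ distinct rational points within distance $1$ of $q$ and at distance exactly $2R$ from the post of the feed. No zone contains this post and two of the points. Move the points slightly towards the post, keeping them rational and preserving that property. They form the *cluster*.
4. Take a small rational $\eta>0$.

At an anchor $g$, the gate consists of the points $g+xd_g$ with *coordinate* $x\in[0,\sigma]$. Coordinate $\sigma2^{-r}$ is said to have level $r$. At a post the gate has coordinates $[0,\eta]$. The same holds at a cluster point, with any independent rational $d_g,e_g$.

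The *track* at coordinate $x$ is the segment $\{g+xd_g+\theta e_g:0\le\theta\le\eta\}$. The doorway at $g$ is the union of its tracks.

On the ring of each variable, designate one gate as *the gate of that variable*. Shorten the gates of $E$ and of all $E_X$ to the coordinates $[\sigma(1-\sigma),\sigma]$. Shorten the gate of $E'$ to $2^{-h}[\sigma(1-\sigma),\sigma]$.

For small $\sigma$ and $\eta$, the following hold.

- The doorways are disjoint, and the separations by more than $2R$ in (L1) hold between whole doorways. Cluster doorways are more than $2R$ from all doorways outside the cluster, except that of the feed's post.
- Each cluster gate lies in a common zone with the gate of the feed's post. No zone meets the doorway of this post and two cluster doorways.
- The disk of a cell contains the gate of its post and the gates it owns, by (L3).

The gate of a post and the gates it owns form a *group*. The cluster gates form one more group. Let $N$ be the number of groups. The groups partition the gates, and each group lies in a zone.

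Let $\Gamma_0$ be a walled environment with these doorways. For $n\ge1$, let $O_n$ be the union of the tracks in the doorway of $\Xi_1$ with coordinates in $\sigma2^{-\nu_n}[\frac23,\frac32]$. This parallelogram is computable from $n$ and finitely many fixed rationals.

### *C. What a zone can cover*

The zone centered at $c+u$ contains $g+w$ if and only if
$$2\rho_g\cdot(w-u)+|w-u|^2\le0.\tag{3}$$

**Lemma IV.1.** *In a cell, suppose that a zone meets the track of the post at coordinate $0$, an owned track at integer level $i$, and a read track at integer level $n$. Then $i<\varphi(n)$.*

*Proof.* Let the zone have center $c+u$ and meet the three tracks at $p+w_p$, $a+w_a$ and $b+w_b$. Put $x=\sigma2^{-i}$ and $y=\sigma2^{-n}$.

By (L2), $\alpha_p\rho_p+\alpha_a\rho_a+\alpha_b\rho_b=0$ for some positive coefficients. Normalize them by $\alpha_b\rho_b\cdot v=1$, so that $\alpha_a\rho_a\cdot v=-1$. Adding the inequalities (3) with these weights and using (L3) gives
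$$2\alpha_p\rho_p\cdot w_p+2(\lambda y-x)+\sum_{g\in\{p,a,b\}}\alpha_g|w_g-u|^2\le0,\tag{4}$$
where the first term is nonnegative.

Let $\lambda>0$. If $\lambda y\ge x$, then (4) forces $w_a=u=w_p$ and $\rho_p\cdot w_p=0$. Hence $w_p=0=w_a$, which contradicts $x>0$. So $\lambda y<x$, and this is the claim.

Let $\lambda=0$. By (3), $\rho_g\cdot u\ge\rho_g\cdot w_g\ge-O(x)$ for all three points, so $|u|=O(x)$ by (L2). Since $\alpha_b=2/|d_b|^2$, inequality (4) gives $|w_b-u|\le|d_b|\sqrt x$. Also $|w_b|\ge y|d_b|$, because $e_b\perp d_b$. Therefore $y\le\sqrt x+O(x)$. If $i\ge2n+h$, then $x\le\frac89y^2$, which is impossible for small $\sigma$. □

**Lemma IV.2.** *There is a constant $C$ such that, for each cell and each $0<x\le4\sigma$, one zone contains:*

- *the gate of the post;*
- *all points of the owned gates with coordinate at least $x$;*
- *all points of the read gates whose coordinate $y$ satisfies $\lambda y\le x-Cx^2$ if $\lambda>0$, or $y^2\le x-Cx^{3/2}$ if $\lambda=0$.*

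*Proof.* Let $\tau=x-C_1x^2\in[0,x]$, where $C_1$ is a large constant, and take
$$u=\tau v+\tau^2|v|^2R^{-2}\rho_p .$$
At the post, the left side of (3) is $-\tau^2|v|^2+O(\tau^4)\le0$. It decreases along the gate of the post, since $\rho_p\cdot d_p<0$ and $\sigma,\eta$ are small.

At an owned coordinate $x'\in[x,\sigma]$, it equals $2(\rho_a\cdot v)(x'-\tau)+O(x'^2)$, with an implied constant independent of $C_1$. For small $\sigma$ we have $x'-\tau\ge C_1x'^2$. So it is nonpositive when $C_1$ is large.

At a read coordinate $y$ in the stated range, it equals $2(\rho_b\cdot v)(\lambda y-\tau)+O(x^2)$ if $\lambda>0$. It equals $|d_b|^2(y^2-\tau)+O(x^{3/2})$ if $\lambda=0$. Both are nonpositive when $C$ is large. □

## V. Optimal Policies

### *A. From a solution to a route*

**Proposition V.1.** *If $n=0$ or $n\notin A_0$, then BLUE has a route in $\Gamma_n$ with outcome at most $1/N$.*

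*Proof.* Use the labeling fixed in Section IV-B, and assign weights to tracks:

- at an anchor $g$, weight $X_g(i)$ to the track at level $i$;
- at a post, weight $1-\sum_{a\text{ owned}}|X_a|$ to the track at coordinate $0$;
- at each cluster point, weight $1/J$ to one track.

All tracks of positive weight are available. Indeed, the shortened gates contain the levels that are used, and the only integer level blocked by $O_n$ is $\nu_n$, where $\Xi_1$ vanishes. Each group has weight $1$, so dividing by $N$ gives a route. We show that every zone meets weight at most $1$.

Suppose the zone meets a cluster track. Then it meets only cluster tracks, or exactly one of them and the track of the feed's post. The weight is at most $1$ in the first case and $1/J+1-m\le1$ in the second.

If the zone meets neither a cluster track nor a post track, it meets weight at most $\sum_g|X_g|\le1$.

In the remaining case the zone meets exactly one post track. By (L1), all anchor tracks that it meets belong to a single cell of this post. If none is read, the zone stays within one group. Otherwise let $i$ be the least level of a read track that it meets. By Lemma IV.1, the weight met is at most
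$$1-\sum_{a\text{ owned}}X_a[\varphi(i)]+\sum_{b\text{ read}}X_b[i],$$
which is at most $1$ by (2). □

### *B. From routes to a solution*

**Proposition V.2.** *If $\mathcal V(\Gamma_n)=1/N$, then the system of Proposition III.1 has an $h$-solution, with $\Xi_1(\nu_n)=0$ if $n\ge1$.*

*Given an optimal route, the solution can be chosen as follows. On the gate of each variable $X$, departures almost surely occur within $1/20$ of an integer level, and $X(i)/N$ is the probability of departing within $1/20$ of level $i$.*

*Proof.* Take routes whose outcomes tend to $1/N$. If an optimal route is given, take the constant sequence. Give the law of each departure point total mass $N$. Every zone then has mass at most $1+o(1)$. Since the $N$ groups partition the gates and each lies in a zone, each group has mass $1+o(1)$.

For an anchor $g$ and real $r$, let $T_g(r)$ be the mass on its gate with coordinate at most $\sigma2^{-r}$. This function is nonincreasing, and it is constant for $r\le0$. By Helly's selection theorem, all these functions converge pointwise along a subsequence. We now write $T_g$ for the limits, and $T_X$ for the limit at the gate of a variable $X$.

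*Approximate inequalities.* For nonincreasing functions, write $f\lesssim f'$ if there is a constant $C$ with
$$f\big(r+C\sigma2^{-\max(r,0)}\big)\le f'(r)\quad\text{for all real }r.$$
This relation is transitive. It is preserved by sums and by shifting both arguments by $\pm1$.

Compare the mass of the zone in Lemma IV.2 with that of the post's group. For $\lambda>0$, taking $x=\sigma2^{-r}$ gives
$$\sum_{b\text{ read}}T_b(\,\cdot+\log_2\lambda)\lesssim\sum_{a\text{ owned}}T_a .\tag{5}$$
The lemma covers $r\ge-2$. The case $r=-2$ compares total masses, which covers smaller $r$.

For a $D$ cell, take $y=\sigma2^{-r}$ and $x=1.01y^2$. Since $1.01\cdot\frac98<2^{1/5}$, we get
$$T_b(r)\le T_a\big(2r+h-\tfrac15\big)\qquad(r\ge-1).\tag{6}$$

Chain (5) along the rings and trees. Each inequality of the guarded system then holds in the sense of $\lesssim$. Here $X$ is replaced by $T_X$, $SX$ by $T_X(\cdot-1)$, and $DX$ by the function $T_a$ at the output of its $D$ cell.

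*Integer levels.* For the guard (1), put $F=T_{W_X}+T_X$ and $F'=T_{E_X}+T_{W_X}(\cdot-1)$. Then $F\lesssim F'\lesssim F$, say with constant $C$. Also $T_{E_X}(r)=0$ for $r>2\sigma$.

Let $\epsilon_{-1}=3\sigma$ and $\epsilon_i=\epsilon_{i-1}+C\sigma2^{-i}$ for $i\ge0$. All $\epsilon_i$ are below $1/20$. We claim that $T_{W_X}$ and $T_X$ are constant on $[i+\epsilon_i,\,i+1-\epsilon_i]$.

This is clear for $i=-1$. If it holds for $i-1$, then $F'$ is constant on $[i+\epsilon_{i-1},\,i+1-\epsilon_{i-1}]$. Hence
$$F(i+\epsilon_i)\le F'(i+\epsilon_{i-1})=F'(i+1-\epsilon_{i-1})\le F(i+1-\epsilon_i).$$
Both summands of $F$ are nonincreasing, so both are constant on the required interval.

It follows that $F=F'$ at half-integers. For $i\ge1$ this reads
$$T_X(i-\tfrac12)=T_{W_X}(i-\tfrac32)-T_{W_X}(i-\tfrac12).$$
These numbers are summable, so $X[i]=T_X(i-\frac12)$ defines a profile $X$.

*Exact inequalities.* Consider a term $DX$ whose cell reads $b$ and owns $a$. Given $j\ge0$, let $i\ge0$ be least with $2i+h\ge j$. By $T_X\lesssim T_b$ and (6),
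$$(DX)[j]=T_X(i-\tfrac1{20})\le T_b(i-\tfrac1{10})\le T_a(2i+h-\tfrac25)\le T_a(j-\tfrac25).$$
Now evaluate the left side of each approximate inequality at $j-\frac25$ and its right side at $j-\frac12$. This gives the corresponding inequality of the system exactly.

The shortened gates make $E$ and $E'$ multiples of $\delta_0$ and $\delta_h$. Some cluster gate has mass at least $1/J-o(1)$, so the feed's post has mass at most $1-1/J+o(1)$. The gate it owns therefore has mass at least $1/J-o(1)$, and (5) gives $|E|\ge1/J>0$. We have obtained an $h$-solution.

For $n\ge1$, the obstacle $O_n$ prevents departures from the gate of $\Xi_1$ at all levels in $[\nu_n-\frac12,\nu_n+\frac12]$. Thus $\Xi_1(\nu_n)=0$. The statement about an optimal route follows from the claim on integer levels. □

### *C. Proof of Theorem II.1*

1) The $N$ zones containing the groups meet every path. Conversely, choose one track at each of the $N-1$ posts. No zone meets two of them, so in a blocking family of $N-1$ zones each zone would meet exactly one. Only the zone at the feed's post could then reach the cluster, and it would meet at most one of the $J\ge2$ cluster doorways. Hence $l(\Gamma_n)=N$.

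2) Let $n\ge1$. If $n\notin A_0$, Proposition V.1 gives $\mathcal V(\Gamma_n)=1/N$. If $\mathcal V(\Gamma_n)=1/N$, Proposition V.2 gives a solution with $\Xi_1(\nu_n)=0$. Then $\Xi_0(\nu_n)>0$ and $n\notin A_0$, by Proposition III.1(a). The set $A_0$ is not recursive.

3) Proposition V.1 gives the value and an optimal route. Take any optimal route and its solution from Proposition V.2. Since $\Xi_0(\nu_n)+\Xi_1(\nu_n)>0$ for every $n$, the route has infinitely many departure points.

Suppose it is computable. From $n$ and $j$ we can construct a rational piecewise linear function that equals $1$ on the coordinates $\sigma2^{-\nu_n}[\frac34,\frac43]$ of the gate of $\Xi_j$. We make it vanish on that gate outside $\sigma2^{-\nu_n}[\frac23,\frac32]$, and on all other gates. Its expectation is $\Xi_j(\nu_n)/N$.

Approximate the two expectations until one is certified positive. This procedure always stops. It selects $j=1$ if $n\in A_0$ and $j=0$ if $n\in A_1$. It therefore separates $A_0$ from $A_1$, a contradiction. □

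The wall serves only to make $s$ and $t$ connected. The same proof works with no obstacles if $s$ is the union of the gates and $t$ is the union of their opposite sides. Adding $O_n$ is then replaced by deleting an open segment from $s$.

## VI. Conclusion

For general polygonal sources and sinks, the environments that obey the minimal cut formula cannot be recognized. This holds with a fixed reach, a fixed cut and a fixed number of vertices. Even where the formula is valid, BLUE may have no computable optimal route and no optimal route on a finite set of paths. This contrasts with the setting of [1], where finitely many paths suffice.

The construction uses a source and a sink with many edges, separated by a wall much thinner than $R$. It does not settle the case of convex terminals, and it gives no obstruction to approximating the value.

## VII. Appendix

### *A. Proof of Proposition III.1*

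*Step 1: equations with exact doubling.* Put $G_0=D/16$, $G_1=SD/16$ and $H=\sum_{i\ge0}G_0^i$. The unique summable solution of $Z=X+G_0Z$ is $Z=HX$. Moreover,
$$H^{i+1}=\sum_{x\ge0}\binom{x+i}{i}G_0^x .$$

A word $w$ in $G_0,G_1$ sends $\delta_0$ to an atom of mass $16^{-|w|}$ at a level below $2^{|w|}(h+1)$. Distinct words give distinct levels, because the maps $n\mapsto2n+h$ and $n\mapsto2n+h+1$ are injective, have disjoint images, and miss $0$. In particular $G_0^nE$ lies at level $\nu_n$.

By the Davis–Putnam–Robinson–Matiyasevich theorem [15], there are integer polynomials $P_0,P_1$ in $x=(x_0,\dots,x_k)$ such that $n\in A_j$ exactly when $P_j$ has a zero in $\mathbb N^{k+1}$ with $x_0=n$. The atoms
$$B_x=G_1G_0^{x_k}\cdots G_1G_0^{x_0}E$$
lie at distinct levels. Expand $P_j^2=\sum_i c_{j,i}\prod_{a=0}^k\binom{x_a+i_a}{i_a}$, a finite sum over multi-indices $i$ with rational coefficients. Impose, for $j=0,1$,
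$$\begin{gathered}\Xi_0+\Xi_1=HE,\\ (G_1H)^kG_1\Xi_j+Z_j=\sum_i c_{j,i}\,G_1H^{i_k+1}\cdots G_1H^{i_0+1}E.\end{gathered}\tag{7}$$

The first equation says that $\Xi_j=\sum_n\xi_{j,n}G_0^nE$, with $\xi_{j,n}\ge0$ and $\xi_{0,n}+\xi_{1,n}=1$. The second says that
$$Z_j=\sum_x\big(P_j(x)^2-\xi_{j,x_0}\big)B_x .$$
This is nonnegative exactly when $\xi_{j,n}=0$ for all $n\in A_j$, which gives (a). For (b), let $\xi_{1,n}$ be the indicator of $A_0$. Call this the *reference solution*.

Let $X_1,\dots,X_d$ name a copy of $E$, the $\Xi_j$, the $Z_j$, and every intermediate result of applying $H$ or $G_1$ in (7). Introduce $Y_i=DX_i$. An application of $H$ becomes $16X_{i'}=16X_i+Y_{i'}$, and an application of $G_1$ becomes $16X_{i'}=SY_i$. After clearing denominators and moving negative terms, all equations have the permitted form, except $Y_i=DX_i$.

In the reference solution, each $X_i$ is a combination of words with at most $k+1$ letters $G_1$, applied to $E$. The coefficients are polynomially bounded in the word length. Since $2^3<16$, all third moments are finite. The ratio $\sum_i|X_i|/|E|$ does not depend on $h$. Let $M$ be an integer above it.

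*Step 2: one-sided doubling.* Add variables $X_0,Y_0,E',U,U',W,W'$. Abbreviate $X=\sum_{i=0}^dX_i$ and $Y=\sum_{i=0}^dY_i$. Replace the equations $Y_i=DX_i$ by $DX_i\preceq Y_i$ for $0\le i\le d$, together with
$$\begin{aligned}U+E'&=E+SU,& W+X&=ME+SW,\\ U'+W'&=2W+SU',& W'+Y&=ME'+SW'.\end{aligned}\tag{8}$$

Comparing masses in (8) gives $|E'|=|E|$, $|X|=|Y|=M|E|$ and $|W'|=2|W|$. Comparing first moments gives $\langle X\rangle=|W|$ and
$$\langle Y\rangle=hM|E|+|W'|=h|X|+2\langle X\rangle=\langle DX\rangle .$$
Hence $\sum_{n\ge0}Y[n]=\sum_{n\ge0}(DX)[n]<\infty$. All the inequalities $DX_i\preceq Y_i$ must then be equalities, so (a) persists.

The reference solution extends to the new variables. Choose $X_0$ to be the multiple of $\delta_0$ for which $|X|=M|E|$. Put $Y_0=DX_0$, $E'=DE$, and
$$\begin{gathered}U=|E|(\delta_0+\dots+\delta_{h-1}),\qquad W(n)=X[n+1],\\ W'=DW+SDW,\qquad U'(n)=W'[n+1]-2W[n+1].\end{gathered}$$
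Here $U'\ge0$, because $D$ and $SD$ move mass upward. Equations (8) follow by substitution, using $DS=S^2D$. The finite third moment of $X$ makes all these sequences profiles.

*Step 3: planarity.* Add a variable $K$. For each earlier variable $Z$, add a variable $\bar Z$ and the equation $Z+\bar Z=K$. Every solution extends, with $K$ the sum of all earlier variables. In each earlier inequality, replace every right term $\Psi Z$ by $\Psi K$, and add $\Psi\bar Z$ on the left. The result is equivalent.

Draw $K$ at the top, the inequalities $K\preceq Z+\bar Z$ below it, and the pairs $Z,\bar Z$ on a horizontal line below those. Put all other inequalities on a lower line. Their right terms involve only $K$, so the corresponding edges can leave downward and go around the drawing without crossings. Draw their left edges descending between the two lines, with only simple crossings.

Remove the crossings from top to bottom. If edges from variables $V$ and $V'$ cross, introduce fresh variables $P,Q,P',Q',Z$ with
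$$V\preceq P,\quad V'\preceq Q,\quad P+Q\preceq Z,\quad Z\preceq P+Q',\quad Z\preceq P'+Q .$$
Continue the first edge from $P'$ and the second from $Q'$. This is planar with $Z$ in the center and $P,Q,P',Q'$ in cyclic order around it.

Cancellation gives $V\preceq P'$ and $V'\preceq Q'$. These edges end in left terms, and $S,D$ are monotone, so the new system implies the old one. Conversely, a solution extends by $P=P'=V$, $Q=Q'=V'$ and $Z=V+V'$. The left terms are consecutive around every inequality. □

### *B. Proof of Proposition IV.1*

*Arms.* Let $g\in14\mathbb Z^2$, let $\omega$ be a unit axis vector, let $\omega^\perp$ be its counterclockwise rotation by a right angle, and let $\kappa=\pm1$. The *arm* from $g$ in direction $\omega$ with sign $\kappa$ has anchors $g+14j\omega$ for $j\ge0$. The cell through anchors $j$ and $j+1$ has center
$$g+(14j+7)\omega+(-1)^j\kappa\omega^\perp .$$
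Its post is $g+12\omega+6\kappa\omega^\perp$ for $j=0$, and $g+(14j+8)\omega+8(-1)^j\kappa\omega^\perp$ for $j\ge1$.

*Tiles.* Up to translations in $14\mathbb Z^2$ and quarter turns, we use the following tiles.

- **Bend.** Two perpendicular arms of sign $+$ start at $(0,0)$. This tile also represents the nodes $S$, $S^{-1}$ and $D$. The cell of the node is the one that reads $(0,0)$.
- **Fork.** Three arms of sign $+$ go west, north and east from $(0,0)$. The west arm is incoming.
- **Join.** Two cells with centers $(7,1)$ and $(1,7)$ share the post $(8,8)$ and own $(0,0)$. They read $(14,0)$ and $(0,14)$ respectively. Arms go west from $(0,0)$ with sign $+$, east from $(14,0)$ with sign $-$, and north from $(0,14)$ with sign $+$.
- **Merge or split.** The cell of the node has center $(7,1)$ and post $(8,8)$. A merge owns $(0,0)$ and reads $(14,0)$ and $(8,-6)$. A split has these roles reversed. A further cell, with center $(7,-13)$ and post $(12,-18)$, connects $(8,-6)$ to $(0,-14)$. Arms go west from $(0,0)$ with sign $+$, east from $(14,0)$ with sign $-$, and south from $(0,-14)$ with sign $-$.
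- **Feed.** A cell with center $(7,1)$ and post $(12,6)$ owns $(0,0)$. An arm of sign $+$ goes west from $(0,0)$. We take $q=(26,8)$.

Draw the circuit with rectilinear arcs that leave each node in the directions of its tile. This is possible because two of the three arcs at a node of degree three have interchangeable roles. Give every arc at least one ordinary bend. Enlarge the drawing on the grid $14\mathbb Z^2$ until all straight runs are long and all nonincident parts are far apart.

Fill each run with the two arms from its ends, meeting near the middle. If the two last posts lie on the same side of the run, move each back by $2$. They stay on their circles and are then $16$ apart.

*Verification of (L1).* We need squared distances above $4R^2=200$. Within a run, the squared distance from a post to another post, or to an anchor outside its cell, is at least $256$. Among the remaining pairs in a tile, the smallest values are:

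| Tile | A closest pair | Squared distance |
|---|---|---|
| bend, fork | $(12,6),\ (0,14)$ | $208$ |
| join | $(8,8),\ (28,0)$ | $464$ |
| merge, split | $(-12,-6),\ (0,-14)$ | $208$ |
| feed | $(12,6),\ (-14,0)$ | $712$ |

The anchors read at a join have squared distance $392$. The point $q$ has squared distance $200$ from the feed's post, and at least $740$ from all other marked points.

*Verification of (L2).* Up to symmetry, an arm cell or a join cell has anchor vectors $(-7,-1)$ and $(7,-1)$, and post vector $(5,5)$ or $(\pm1,7)$. These triangles contain the origin in their interior. The same applies to the anchors $(0,0)$ and $(14,0)$ of a merge or split. The two remaining triangles are nondegenerate and satisfy
$$7(-7,-1)+24(1,-7)+25(1,7)=0,\qquad 5(1,7)+5(-7,-1)+6(5,-5)=0 .$$

*Verification of (L3).* We first obtain the correct signs. By (L2), one of the two directions perpendicular to $\rho_p$ gives a vector $v$ with the required signs. For the feed, take $v=(1,-1)$.

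At a post with one cell, take $d_p=-\rho_p$ and $e_p=\rho_p+\rho_p^\perp$. At the post of a join, take $d_p=(-1,-1)$ and $e_p=(1,0)$.

Suppose an anchor lies on two cells, with vector $\rho$ in the owner and $\rho'$ in the reader. Take $d=\rho'-\rho$. Take $e=\rho+\rho'$, or $e=\rho^\perp$ if this sum vanishes. At the corner of a $D$ node, where $\rho\perp\rho'$, take instead $d=-\rho$ and $e=\rho'$. At the central anchor of a fork take $d=(-1,-1)$, and at that of a join take $d=(1,1)$. In both cases take $e=(1,-7)$.

It remains to obtain the equalities. Consider the incidence graph of cells and anchors, and delete the corner anchor of one ordinary bend on each arc. What remains is a forest with one node of the circuit in each tree.

Each equality along an edge of this forest fixes a positive rational ratio between the scales of $v$ and $d$. These ratios can be satisfied successively from a root. In the tree of a $D$ node, take the corner as root and use $|d_b|^2=2\rho_b\cdot v$ to scale its reader.

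At each deleted corner, $\rho\perp\rho'$, so the equations $\rho\cdot d=\rho\cdot v$ and $\rho'\cdot d=\rho'\cdot v'$ have a rational solution $d$, where $v,v'$ belong to the owner and the reader. Since $\rho\cdot d<0<\rho'\cdot d$, this solution is independent of $e=\rho+\rho'$. □
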